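# UNIFORM CONVERGENCE OF MONOTONE KERNEL ESTIMATORS ON SPHERES OF VARYING DIMENSION

Claude

*Autonomous unpublished manuscript*

Bertrand-Retali and Ait-Hennani [5] considered the unit sphere $S$ of $\mathbb R^s$, with $s$ fixed. They proved that $h_n^{1-s}=o(n/\log n)$ is necessary and sufficient for uniform convergence of the spherical cap estimator and, under regularity and tail hypotheses, of the kernel estimator. Sufficient conditions and rates are given in [2], [13] for spheres, in [8] for Euclidean spaces, and in [1], [15] for manifolds. There too the dimension is fixed. Vapnik–Chervonenkis (VC) theory makes the dimension explicit, but leaves logarithmic gaps; see [3] for half-spaces.

We determine the expected uniform stochastic error **up to absolute constants**, for every nonincreasing kernel, every bandwidth, every $s\ge2$ and every $n\ge2(s-1)$ (Theorem 1). The density enters only through its lower and upper bounds. We deduce a necessary and sufficient condition for uniform convergence when the dimension, the monotone kernel and the bandwidth all vary with $n$ (Theorem 2).

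The factor $\log n$ of [5] then depends on the shape of the kernel. If $M$ is the maximum of the normalized kernel and $h\to0$, the condition is $ML=o(n)$, with the following values of $L$ (Theorem 3).

| Kernel $K(u)$ | $L$ |
|---|---|
| spherical cap | $s\log(s/h)$ |
| $(1-2u)_+^\nu$, $0<\nu\le1$ | $s^{1-\nu}\log(s/h)$ |
| $(1-2u)_+^\nu$, $\nu>1$ | $\log(1/h)$ |
| $e^{-u}$, with $sh^2\to0$ | $\log(1/h)/\log s$ |

For fixed $s$ we recover the condition of [5] for all integrable nonincreasing kernels, without its tail hypotheses. Non-monotone kernels, which [5] allows, are not treated.

Put $d=s-1$. Densities are taken with respect to the uniform probability $\sigma$ on $S$. Given a sample $X_1,\dots,X_n$ with density $f$, let
$$\widehat f_n(x)=\frac1n\sum_{i=1}^nk(\langle x,X_i\rangle),$$
where $k:[-1,1]\to[0,\infty)$ is nondecreasing and $\int k(\langle x,y\rangle)\,d\sigma(y)=1$. In [5], $k(t)$ is proportional to $K((1-t)/h^2)$.

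The letters $U,U_i$ denote independent uniform points of $S$, and the $\varepsilon_i$ are independent random signs. Unless otherwise stated, $c$, $C$ and the constants in $\lesssim$, $\asymp$ are absolute. All suprema below are universally measurable. We use the symmetrization and contraction inequalities of [11] freely.

*Mathematics Subject Classification*: 62G07, 62G20, 62H11.
*Key words and phrases*: kernel estimator, spherical cap, high dimension, empirical process.

## A. Caps in arbitrary dimension

**1.** *The depth of a cap.* For $z\in[0,\infty]$ put
$$t(z)=(1-e^{-2z/d})^{1/2},\qquad D(x,z)=\{y:\langle x,y\rangle\ge t(z)\},\qquad p(z)=\sigma(D(x,z)).$$
We call $z$ the depth of the cap. Let $\mu=-dp$, a measure of mass $1/2$ on $(0,\infty)$. The functions $t$ and $t^2$ are concave, and $t(z)^2\le2z/d$.

For $0<r\le1$, let $B(x,r)=D(x,d\log(1/r))$, the cap of geodesic radius $\arcsin r$. Define $r(z,a)>0$ by
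$$r(z,a)^2=1-\frac{t(z)^2}{t(z+a)^2}=e^{-2z/d}\frac{t(a)^2}{t(z+a)^2}=\frac{e^{2a/d}-1}{e^{2(z+a)/d}-1}.$$
It decreases in $z$, and
$$e^{-2z/d}\frac a{z+a}\le r(z,a)^2\le\min\Big(e^{-2z/d},\frac a{z+a}\Big).\tag{1}$$

**Lemma 1.** *Let $z\ge0$ and $a>0$.*

(a) $e^{-2a-1}\le e^{-a-2\sqrt a}\le p(z+a)/p(z)\le e^{-a}$.

(b) *Let $x'$ be a random point of $B(x,r(z,a))$ whose law is invariant under the orthogonal maps fixing $x$. If $y\in D(x,z+a)$, then $P[y\in D(x',z)]\ge1/2$.*

(c) *If $z>0$ and $|x-x'|\ge2r(z,a)$, then $\sigma(D(x,z)\cap D(x',z))\le e^{-a}p(z)$.*

Proof. Since $1-\langle x,U\rangle^2$ has the beta law with parameters $d/2$ and $1/2$, the density of $\mu$ is proportional to $e^{-z}/t(z)$. Hence
$$-\frac{p(z)}{p'(z)}=\int_0^\infty e^{-v}\frac{t(z)}{t(z+v)}\,dv.$$
The quotient in the integral lies between $(z/(z+v))^{1/2}$ and $1$. Jensen's inequality gives $1\le-p'/p\le1+z^{-1/2}$, and (a) follows.

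In (b), $\langle x,x'\rangle\langle x,y\rangle\ge t(z)$, while $\langle x',y\rangle-\langle x,x'\rangle\langle x,y\rangle$ has a symmetric law.

In (c), $|x+x'|\le2t(z)/t(z+a)$. So the intersection, if nonempty, lies in $D((x+x')/|x+x'|,z+a)$. ∎

In particular, for $r\le r'\le1$,
$$e^{-2}r^{2d}\le\sigma(B(x,r))\le(r/r')^d\sigma(B(x,r')).\tag{2}$$

**2.** *Profiles.* A *profile* is a bounded nondecreasing function $\gamma$ on $[0,\infty]$ with $\gamma(0)=0$. Define $\gamma_x(y)=\gamma(z)$ if $\langle x,y\rangle=t(z)$, and $\gamma_x(y)=0$ if $\langle x,y\rangle<0$. Norms of profiles refer to $\mu$, so $\|\gamma_x\|_2=\|\gamma\|_2$. Put
$$H(z)=z+d\log(e+z).$$

**Lemma 2.** *There is $c_0\in(0,1)$ such that, for every profile, every $x$, and $z=0$ or $z\ge1/2$,*
$$\sigma\{x':\|\gamma_x-\gamma_{x'}\|_2<c_0\|(\gamma-\gamma(z))_+\|_2\}\le\tfrac12e^{-c_0H(z)}.$$

Proof. First take any $0<a\le z$ and $x'\notin B(x,r(z-a,a))$. Let $\psi=(\gamma-\gamma(z))_+$, extended by zero to the negative axis. Given $\langle x,U\rangle=t(v)$ with $v>z$, we have with probability at least $1/2$
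$$\langle x',U\rangle\le t(v)t(z-a)/t(z)\le t(v-a).$$
Lemma 1(a), applied to level sets, gives $\|\psi(\cdot-a)\|_2\le e^{-a/2}\|\psi\|_2$. Therefore
$$\|\gamma_x-\gamma_{x'}\|_2\ge2^{-1/2}\|\psi-\psi(\cdot-a)\|_2\ge2^{-1/2}(1-e^{-a/2})\|\psi\|_2.\tag{3}$$
For $z\ge1/2$, take $a=1/4$. By (1) and (2), the excluded cap has measure at most $\frac12\min(e^{-z/2},(4z)^{-d/2})$, as required.

For $z=0$, exclude the cap $\langle x,x'\rangle\ge1/2$, whose measure is at most $\frac12(3/4)^{d/2}$. Choose an absolute $z'>0$ with $p(z')\ge5/12$. If $\langle x,x'\rangle<1/2$, the set $\{y:\langle x,y\rangle>0\ge\langle x',y\rangle\}$ has measure at least $1/6$. Hence $\|\gamma_x-\gamma_{x'}\|_2^2\ge\gamma(z')^2/12$. Moreover, (3) applies at depth $z'$ with $a=z'/2$, because $t(z'/2)/t(z')>1/2$. Together these bounds give $\|\gamma_x-\gamma_{x'}\|_2\gtrsim\|\gamma\|_2$. ∎

**3.** *The critical depth.* For $n\ge2d$, there is a unique $z_*\ge0$ such that
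$$np(z_*)=H(z_*).$$
Call this common value $q$, and put
$$A=z_*+d,\qquad Q(a)=z_*+d\log(e+z_*/a)\quad(a\ge1).$$
Since $n\le qe^{2z_*+2}$, we have
$$\log n\lesssim A\le Q(a)\le Q(1)=q\le(1+\log a)Q(a).\tag{4}$$

## B. The number of observations in a cap

For a profile $\psi$, let $N(\psi)=\sup_x\sum_{i\le n}\psi_x(X_i)$. When $\psi$ is an indicator this is a scan statistic; see [12] for fixed dimension.

**1.** *Upper bounds.* We average over nearby poles, as in the PAC-Bayesian method [7]. For $1\le b\le A$, let $\phi_b(z_*+a)=\min(a,A)$ if $a\ge b$, and let $\phi_b$ vanish elsewhere.

**Lemma 3.** *If $f\le\beta$, then for $z\ge0$, $u\ge1$ and $1\le b\le A$,*
$$\|N(\mathbf 1_{(z,\infty]})\|_{L^u}\lesssim\beta np(z)+H(z)+u,\qquad\|N(\phi_b)\|_{L^A}\lesssim\beta Q(b).$$

Proof. Suppose that $\psi$ and $\chi$ are profiles, and that $\psi_x(y)$ is always at most twice the mean of $\chi_{x'}(y)$ over $x'\in B(x,r)$. By Jensen's inequality and (2),
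$$e^{N(\psi)/2}\le e^2r^{-2d}\int\exp\Big(\sum_i\chi_{x'}(X_i)\Big)d\sigma(x').$$
Taking expectations and integrating the resulting tail bound, we get
$$\|N(\psi)\|_{L^u}\lesssim u+d\log(1/r)+\beta n\int(e^\chi-1)\,d\mu.\tag{5}$$

The first assertion is trivial for $z\le2$. For $z>2$, Lemma 1(b) allows us to take $\chi=\mathbf 1_{[z-1,\infty]}$ and $r=r(z-1,1)$, and (1) concludes.

For the second assertion, take $\psi=\phi_b/4$ and
$$\chi(z_*+a)=\tfrac12\min(a,A)\mathbf 1_{\{a\ge b/2\}},\qquad r^2=e^{-3A/d}\frac b{2(z_*+b)}.$$
By (1), $r\le r(z_*+a/2,a/2)$ for all $a\in[b,A]$, so Lemma 1(b) gives the required domination. We have $d\log(1/r)\lesssim Q(b)$. By Lemma 1(a) and (4), $n\int(e^\chi-1)\,d\mu\lesssim qe^{-b/4}\lesssim Q(b)$. Now apply (5). ∎

**2.** *A local lower bound.* We combine a crude second moment estimate with concentration, a device used by Frieze [9].

**Lemma 4.** *Let $z,a>0$, $0<r'\le1$, and let $\ell,m$ be positive integers with*
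$$\ell p(z)\ge e^{-a},\qquad(2r(z,a)/r')^d\le e^{-am}.$$
*Then $Z=\max_{x\in B(x_0,r')}\#\{i\le\ell m:U_i\in D(x,z)\}$ satisfies $EZ\ge m/11$.*

Proof. Divide the points into $m$ groups of size $\ell$. Let $Z_j(x)$ count the points of group $j$ in $D(x,z)$, and let $W$ be the mean over $B(x_0,r')$ of $\prod_j[Z_j(x)/(\ell p(z))]$. Then $EW=1$, and
$$\frac{EZ_j(x)Z_j(x')}{(\ell p(z))^2}\le1+\frac{\sigma(D(x,z)\cap D(x',z))}{\ell p(z)^2}.$$
The right side is always at most $2e^a$. By Lemma 1(c) it is at most $2$ when $|x-x'|\ge2r(z,a)$. By (2), the other pairs form a proportion at most $e^{-am}$. Thus $EW^2\le2^{m+1}$, and $P[Z\ge m]\ge P[W>0]\ge4^{-m}$.

The variable $Z$ is the largest size of a subsample having a hereditary property. Such a variable satisfies $\log Ee^{\lambda Z}\le(e^\lambda-1)EZ$ [6, Section 3.3 and Theorem 6.12]. Taking $\lambda=2$ gives $(2-\log4)m\le(e^2-1)EZ$. ∎

## C. The order of the uniform error

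Put $q_j=2^jd$ for $j\ge0$, and
$$I_j=\{z\in[0,z_*]:q_j\le H(z)<2q_j\},\qquad J_j=\{a\ge1:q_j\le Q(a)<2q_j\}.$$
Both sets are empty if $q_j>q$. For a profile $\gamma$, with $\sup\emptyset=0$, define
$$G=\sum_j\Big(nq_j\int_{I_j}\gamma^2\,d\mu\Big)^{1/2},\qquad T=\gamma(\infty)+\sum_jq_j\sup_{a\in J_j}\frac{\gamma(z_*+a)}a.$$
The term $G$ accounts for caps whose counts have Gaussian fluctuations, and $T$ for the smaller caps. Both increase with $\gamma$, and
$$Q(a)\gamma(z_*+a)\le2aT\quad(a\ge1),\qquad q\gamma(z_*)\le2T.\tag{6}$$

**Theorem 1.** *Let $s\ge2$, $n\ge2d$, and let $k$ be nondecreasing. Compute $G$ and $T$ for the profile*
$$\gamma(z)=k(t(z))-k(-t(z)).$$
*If $0\le\alpha\le f\le\beta$, then*
$$c\alpha^2\,\frac{G+T}n\le E\|\widehat f_n-E\widehat f_n\|_\infty\le C\beta\,\frac{G+T}n,$$
*where $c,C>0$ are absolute constants.*

The normalization of $k$ is not used in the proof.

**1.** *Reduction to the uniform law.* Let $R_m(\gamma)=E\sup_x|\sum_{i\le m}\varepsilon_i\gamma_x(U_i)|$. By Jensen's inequality and by averaging over subsamples, $R_m$ increases and $R_m/m$ decreases with $m$. We shall prove that, for every profile,
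$$R:=R_n(\gamma)\asymp G+T.\tag{7}$$

To deduce the theorem, put $k_0=k-k(0)$ and $R^f=E\sup_x|\sum_{i\le n}\varepsilon_ik_0(\langle x,X_i\rangle)|$. The positive and negative parts of $k_0(\langle x,\cdot\rangle)$ are $\gamma'_x$ and $\gamma''_{-x}$, for two profiles with sum $\gamma$. By contraction,
$$R_n(\gamma)/4\le R^1\le R_n(\gamma')+R_n(\gamma'').$$
Hence (7) gives $R^1\asymp G+T$.

If two densities satisfy $f\le bg$, then $g$ is a mixture in which $f$ has weight $1/b$. Discarding the other observations and averaging over subsamples gives $R^g\ge R^f/b$. Thus $\alpha R^1\le R^f\le\beta R^1$.

Finally, let $\mathcal E=nE\|\widehat f_n-E\widehat f_n\|_\infty$ and $\xi_x=k_0(\langle x,X_1\rangle)$. Symmetrization gives
$$\mathcal E/2\le R^f\le2\mathcal E+\sqrt n\sup_x|E\xi_x|.$$
Each of the events $\xi_x\ge0$ and $\xi_x\le0$ has probability at least $\alpha/2$. By the Marcinkiewicz–Zygmund inequality,
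$$\mathcal E\gtrsim\sqrt n\,E|\xi_x-E\xi_x|\ge\tfrac12\alpha\sqrt n\,|E\xi_x|.$$
So $\alpha R^f\lesssim\mathcal E\le2R^f$, and the theorem follows from (7).

From now on, $\bar\gamma=\min(\gamma,\gamma(z_*))$, and $z_j$ is defined by $H(z_j)=q_j$. We have $z_0=0$, $z_1\ge1/2$ and $z_{j+1}\ge2z_j$. Sums over $j$ are restricted to $q_j\le q$.

**2.** *The lower bound for large caps.* We show that
$$G\lesssim R+T.\tag{8}$$
We use the following part of the decomposition theorem of Bednorz and Martynek [4]; see [14, Theorem 6.8.3].

*Let $\mathcal F$ be a countable class of centred square integrable functions, and let $\Sigma=E\sup_{g\in\mathcal F}|\sum_{i\le n}g(U_i)|$. There are sets $F_l\subset L^2$, with $|F_0|=1$ and $|F_l|\le2^{2^l}$, such that each $g\in\mathcal F$ can be written $u+w$ with*
$$\sum_{l\ge0}2^{l/2}\operatorname{dist}_{L^2}(u,F_l)\lesssim\Sigma/\sqrt n,\qquad\|w\|_1\lesssim\Sigma/n.$$

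Apply it to the functions $\bar\gamma_x-\|\bar\gamma\|_1$, with $x$ in a countable dense set. Here $\Sigma\le4R$. Add back the constant, and truncate the functions $u$ and the members of $F_l$ to $[0,\gamma(z_*)]$. The distances do not increase, and now $\|w\|_2^2\lesssim\gamma(z_*)R/n$. By (6),
$$\sqrt n\sum_{2^l\le q}2^{l/2}\operatorname{dist}(\bar\gamma_x,F_l)\lesssim R+\sqrt{q\gamma(z_*)R}\lesssim R+T.\tag{9}$$
This holds for all $x$, by continuity in $L^2$.

We continue with the volume argument used for stationary Gaussian processes (see [14]). Put $\Delta_j=\|(\bar\gamma-\gamma(z_j))_+\|_2$. Let $l(j)$ be the largest $l$ with $2^l\le\max(1,c_0q_j)$, so that $|F_{l(j)}|\le e^{c_0q_j}$. By Lemma 2 and the triangle inequality,
$$\sigma\{x:\operatorname{dist}(\bar\gamma_x,F_{l(j)})<c_0\Delta_j/2\}\le1/2.$$
Also $2^{l(j)}\asymp q_j$, so each value of $l$ occurs a bounded number of times. Integrating (9) gives
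$$\sum_j\sqrt{nq_j}\,\Delta_j\lesssim R+T.$$

For $i<j$ we have $\gamma(z_{i+1})-\gamma(z_i)\le\Delta_ip(z_{i+1})^{-1/2}$. Hence
$$\Big(\int_{I_j}\gamma^2d\mu\Big)^{1/2}\le\Delta_j+\gamma(z_j)p(z_j)^{1/2}\le\Delta_j+\sum_{i<j}\Delta_ie^{-(z_j-z_{i+1})/2}.$$
Since $z_j-z_{i+1}\ge(2^{j-i-1}-1)/2$, summation with the weights $\sqrt{nq_j}$ proves (8).

**3.** *The lower bound for small caps.* We begin with the inequality
$$\gamma(\infty)+\frac{d\,\gamma(z)}{1+z}\lesssim R\qquad(z\ge0).\tag{10}$$
Since $R\ge R_1=\gamma(\infty)$, we may assume that $m=\lfloor d/(384(1+z))\rfloor\ge1$. Among $m$ observations, condition on the signs and on the points with sign $-1$. Let $\Pi$ be the projection onto the orthogonal complement of these points; its rank is at least $s/2$. Put $Y=\sum_{\varepsilon_i=1}\Pi U_i$ and $x=Y/|Y|$. If no sign is positive, take any unit vector $x$ in the range of $\Pi$.

The points with sign $-1$ contribute zero at $x$. If $\varepsilon_i=1$, then $|\Pi U_i|^2\ge1/4$ with probability at least $1/3$. By symmetry, $\langle U_i,Y\rangle\ge1/4$ with probability at least $1/6$. Also $P[|Y|^2>12m]\le1/12$. Thus
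$$\langle x,U_i\rangle\ge(192m)^{-1/2}\ge t(z)$$
with probability at least $1/12$. This gives $R_m\ge m\gamma(z)/24$, and (10) follows.

For each nonempty $J_j$, choose $a_j\in J_j$ realizing at least half of the supremum in the definition of $T$. Let $\lambda\ge4$ be a constant to be fixed later, and put $\kappa=(100\lambda)^{-2}$.

If $a_j\ge\kappa z_*$, then $A\le Q(a_j)\le C_\lambda A$. There are at most $C_\lambda$ such indices. By (10), together with $\gamma(\infty)$ they contribute at most $C_\lambda R$ to $T$.

Suppose that there are other indices, so that $z_*>1/\kappa$. Let $\mathcal J$ consist of those in one residue class modulo $8$. We construct a single pole at which all the scales $j\in\mathcal J$ contribute. Put
$$\ell=\Big\lceil\frac{e^{-\lambda}}{p(z_*)}\Big\rceil\le\frac{2e^{-\lambda}n}q,\qquad m_j=\Big\lfloor\frac{q_j}{192\lambda a_j}\Big\rfloor,\qquad r_j=\exp(-2^j/32).$$
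Since $q_j>z_*/2$, we have $m_j\ge1$. Reserve disjoint subsamples of sizes $\ell m_j$. Their total size $n'$ is at most $e^{-\lambda}n$.

Lemma 4 applies to subsample $j$, with $z=z_*+2a_j$, $a=6\lambda a_j$ and $r'=r_j$. Indeed, $\ell p(z)\ge e^{-\lambda-4a_j-1}\ge e^{-a}$. Moreover, (1) gives
$$r(z,a)^2\le\min\Big(e^{-2z_*/d},\tfrac1{16}(a_j/z_*)^{1/2}\Big).$$
Taking the geometric mean of these bounds, we obtain
$$(2r(z,a))^d\le\exp\Big(-\frac{z_*}2-\frac d8\log\frac{z_*}{a_j}\Big)\le e^{-q_j/16}\le r_j^de^{-am_j}.$$

Start from a fixed pole and go through $\mathcal J$ in increasing order. At step $j$, if $x$ is the current pole, move to a point $x_j\in B(x,r_j)$ maximizing the number of points of subsample $j$ in $D(x_j,z_*+2a_j)$. The mean of this number is at least $m_j/11$.

To make this choice, fix a measurable maximizing rule for $x=e_1$. Transport it by an independent orthogonal map, uniformly distributed among those sending $e_1$ to $x$. The transition laws then commute with the orthogonal group. Consequently, given the first steps up to $j$, the law of the final pole $x^*$ is invariant under the orthogonal maps fixing $x_j$.

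The geodesic distance from $x_j$ to $x^*$ is at most
$$2\sum_{i\ge j+8}r_i\le e^{-4\cdot2^j}\le e^{-2Q(a_j)/d}\le r(z_*+a_j,a_j),$$
where the last inequality comes from (1). By Lemma 1(b), each point counted at step $j$ belongs to $D(x^*,z_*+a_j)$ with conditional probability at least $1/2$.

For $\psi=(\gamma-\gamma(z_*-\lambda/4))_+$, we therefore have
$$\frac1{22}\sum_{j\in\mathcal J}m_j\psi(z_*+a_j)\le E\sup_x\sum_{i\le n'}\psi_x(U_i)\le e^{-\lambda}n\|\psi\|_1+4R.\tag{11}$$
By Lemma 1(a), (4) and (6),
$$n\|\psi\|_1\le qe^{\lambda/2+1}\gamma(z_*+1)+\sum_{l\ge1}qe^{-l}\gamma(z_*+l+1)\lesssim e^{\lambda/2}T.$$

Replacing $\psi$ by $\gamma$ in $\sum_jq_j\psi(z_*+a_j)/a_j$ costs at most $2q\gamma(z_*-\lambda/4)$. Since $H\ge q/2$ on $[z_*-\lambda/4,z_*]$, this cost is controlled by
$$G\ge\tfrac12q\,\gamma(z_*-\lambda/4)\,(e^{\lambda/4}-1)^{1/2}.$$
Summing (11) over the eight residue classes now gives
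$$T\le C_\lambda R+C\lambda e^{-\lambda/2}T+Ce^{-\lambda/8}G.$$
Insert (8) and take for $\lambda$ a sufficiently large absolute constant. We get $T\lesssim R$, and then $G\lesssim R$.

**4.** *The upper bound.* Put $\gamma^+=\gamma\mathbf 1_{(z_*,\infty]}$ and $b_j=\inf J_j$. Then
$$\gamma^+\le\gamma(z_*+1)\mathbf 1_{(z_*,\infty]}+\sum_{j:\,b_j\le A}\Big(\sup_{a\in J_j}\frac{\gamma(z_*+a)}a\Big)\phi_{b_j}+\frac{\gamma(\infty)}A\phi_A.$$
Here $Q(b_j)\le2q_j$ and $Q(A)\le2A$. Whenever $f\le\beta$, Lemma 3 yields
$$\|N(\gamma^+)\|_{L^A}\lesssim\beta T.\tag{12}$$
In particular, $R_n(\gamma-\bar\gamma)\lesssim T$. For $\bar\gamma$ we need one more estimate.

**Lemma 5.** *If a profile $\psi$ is constant on $[z,\infty]$, where $0<z\le z_*$, then $R_n(\psi)\lesssim\sqrt{nH(z)}\,\|\psi\|_2$.*

Proof. Since $\psi(z)^2p(z)\le\|\psi\|_2^2$ and $H(z)\le np(z)$,
$$H(z)\psi(z)\le\sqrt{nH(z)}\,\|\psi\|_2.\tag{13}$$
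Put
$$w=e+z,\quad\eta=w^{-3},\quad z'=z+3\log w,\quad\tau=t(z+\eta^2)-t(z),\quad\delta=\tau/t(z').$$
From $t'(v)=e^{-2v/d}/(d\,t(v))$ we obtain $1\ge\delta\ge\eta^2e^{-2z'/d}/(2z')$. So $S$ has a $\delta$-net $\mathcal N$ with $\log|\mathcal N|\le s\log(3/\delta)\lesssim H(z)$. Bernstein's inequality and (13) give the required bound for the maximum over $\mathcal N$.

For $0\le u<\psi(z)$, the set $\{\psi_x>u\}$ is an open or closed cap $D_x$ of some depth $v=v(u)\le z$. Let
$$\Omega(u)=E\sup\Big|\sum_{i\le n}\varepsilon_i(\mathbf 1_{D_x}-\mathbf 1_{D_{x'}})(U_i)\Big|,$$
where the supremum is over $x'\in\mathcal N$ and $|x-x'|\le\delta$. The error due to the net is at most $\int\Omega(u)\,du$. As in [3, Lemma 2.2],
$$D_x\triangle D_{x'}\subset\{y:|\langle x',y\rangle-t(v)|\le\tau\}\cup\{y:|\langle x-x',y\rangle|>\tau\}.$$
The second set lies in two open caps of depth $z'$, and $p(z')\le\eta p(v)$. By concavity of $t$, the first set is a band lying between the depths $v-\eta^2$ and $v+\eta^2$ if $v\ge\eta^2$. Otherwise it lies in $\{|\langle x',y\rangle|\le t(2\eta^2)\}$. In both cases its measure is at most $C\eta p(v)$, by Lemma 1(a).

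Suppose that $np(v)<dw^3$. Each of these sets then contains $O(d)$ points on average. An exponential moment bound for the $|\mathcal N|$ bands, and Lemma 3 for the caps, give $\Omega(u)\lesssim H(z)$.

Suppose that $np(v)\ge dw^3$. For a class of sets of VC dimension at most $V$ and measures at most $\theta\le1$, the expected supremum of the symmetrized counts is at most
$$C\sqrt{n\theta V\log(e/\theta)}+CV\log(e/\theta).$$
This is [10, Proposition 2.1] with the usual VC covering bound. Apply it to the set differences of $D_x$ and $D_{x'}$, with $V\lesssim d$ and $\theta\asymp\eta p(v)$. We get
$$\Omega(u)\lesssim\sqrt{np(v)d}/w+dw\lesssim\sqrt{np(v)d/w}.$$

Finally, split the following integral at $\|\psi\|_2$ and use the Cauchy–Schwarz inequality:
$$\int_0^{\psi(z)}p(v(u))^{1/2}du\le\|\psi\|_2+\Big(\int u\,p(v(u))\,du\Big)^{1/2}\Big(\log\frac{\psi(z)}{\|\psi\|_2}\Big)^{1/2}\lesssim\sqrt w\,\|\psi\|_2.$$
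Thus $\int\Omega\lesssim\sqrt{nd}\,\|\psi\|_2+H(z)\psi(z)$, and (13) concludes. ∎

Write $\bar\gamma=\sum_j\psi_j$, where $\psi_j=(\min(\bar\gamma,\bar\gamma(z_{j+1}))-\gamma(z_j))_+$. This profile is constant from $\min(z_{j+1},z_*)$ on, and
$$\|\psi_j\|_2\le\sum_{i\ge j}\Big(\int_{I_i}\gamma^2d\mu\Big)^{1/2}+\gamma(z_*)\sqrt{q/n}.$$
Lemma 5 gives $R_n(\bar\gamma)\lesssim G+q\gamma(z_*)\lesssim G+T$. This proves (7) and Theorem 1. ∎

## D. A necessary and sufficient condition for convergence

Now let $s_n\ge2$ be arbitrary. For each $n$, let $k_n$ be a normalized nondecreasing kernel on the sphere of $\mathbb R^{s_n}$, and draw a sample of size $n$ from a density $f_n$. We write $T(k,n)$ for the quantity $T$ of Theorem 1, and put
$$\rho_n=\int(1-\langle x,y\rangle)\,k_n(\langle x,y\rangle)\,d\sigma(y).$$
Call $(f_n)$ *admissible* if these densities have a common upper bound and a common modulus of continuity. Almost complete convergence of $Z_n$ to zero means that $\sum_nP[|Z_n|>\varepsilon]<\infty$ for every $\varepsilon>0$.

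**Theorem 2.** (a) *Suppose that $n\ge2d_n$ and $0<\alpha\le f_n\le\beta$, with $\alpha,\beta$ fixed. Then $\|\widehat f_n-E\widehat f_n\|_\infty\to0$ in probability if and only if $T(k_n,n)=o(n)$.*

(b) *We have $\|\widehat f_n-f_n\|_\infty\to0$ in probability for every admissible sequence if and only if*
$$\rho_n\to0,\qquad n\ge2d_n\ \text{for large }n,\qquad T(k_n,n)=o(n).$$

*In both statements, the convergence is then almost complete.*

Proof of the "if" parts. For the stochastic error we use only $f_n\le\beta$. Since $\|\gamma\|_1\le1$, (6) gives
$$G\lesssim\sqrt{nq\gamma(z_*)}\lesssim\sqrt{nT}.\tag{14}$$
Split $k_n$ at the level $\tau=k_n(t(z_*))$. As $k_n(0)\le2$, (4) and (6) give $\tau\le2+2T/q=o(n/\log n)$.

For $\min(k_n,\tau)$, the expected uniform stochastic error tends to zero by Theorem 1. The summands are bounded by $\tau$ and have variance at most $\beta\tau$. By Bousquet's inequality [6, Theorem 12.5], for large $n$ the error exceeds $\varepsilon$ with probability at most $\exp(-c_{\varepsilon,\beta}n/\tau)$. This is summable.

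For $(k_n-\tau)_+$, the error is at most $(N(\gamma^+)+EN(\gamma^+))/n$. By (12), for large $n$ it exceeds $\varepsilon$ with probability at most $(C\beta T/(\varepsilon n))^A$. This is summable too, because $A\gtrsim\log n$ and $T/n\to0$.

In (b), the bias tends to zero uniformly, since $\int|x-y|^2k_n(\langle x,y\rangle)\,d\sigma(y)=2\rho_n$.

Proof of the "only if" parts. In (a), let $Z_n=\|\widehat f_n-E\widehat f_n\|_\infty$. The inequalities $k_n(1)/n\le\widehat f_n(X_1)\le\beta+Z_n$ show that the summands of $\widehat f_n$ are uniformly bounded. After symmetrization, the Hoffmann-Jørgensen inequality [11, Proposition 6.8] shows that $EZ_n^2$ is bounded. Hence $EZ_n\to0$, and Theorem 1 gives $T=o(n)$.

In (b), first take $f_n(y)=1+y_1/2$. Then $0\le\widehat f_n(e_1)\to3/2$ in probability, while $E\widehat f_n(e_1)=(3-\rho_n)/2$. Fatou's lemma gives $\rho_n\to0$. So, for fixed $r<1$ and large $n$, at least half of the mass of the kernel lies in $B(x,r)$. By (2),
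$$k_n(1)\ge r^{-d_n}.\tag{15}$$
Next take $f_n=1$. Then $k_n(1)\le2n$ for large $n$, so (15) gives $d_n=o(\log n)$. Part (a) now applies. ∎

Thus convergence for all admissible densities forces $s_n=o(\log n)$, whereas Theorems 1 and 2(a) cover dimensions up to $n/2$. For fixed $s$, the proof shows that the property in (b) is equivalent to convergence for every continuous density, the property studied in [5].

## E. The usual estimators

**1.** *The spherical cap estimator.*

**Corollary.** *Let $n\ge2d$, $z>0$ and $0<\alpha\le f\le\beta$. With constants depending only on $\alpha,\beta$,*
$$E\sup_x\big|\#\{i:X_i\in D(x,z)\}-nP[X_1\in D(x,z)]\big|\asymp\begin{cases}\sqrt{np(z)H(z)},&z\le z_*,\\ 1+Q(a)/a,&z>z_*,\end{cases}$$
*where $a=\max(1,z-z_*)$. In particular, for caps of measure $p_n<1/2$, the uniform stochastic error of the cap estimator tends to zero if and only if*
$$\frac{np_n}{\log(1/p_n)+s_n\log\log(e^2/p_n)}\to\infty.$$

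The VC bound has $s\log(1/p)$ in place of this denominator.

Proof. Take $\gamma=\mathbf 1_{[z,\infty]}$. If $z\le z_*$, the upper bound follows from Lemma 5. The lower bound follows from $G^2\gtrsim nH(z)(p(z)-p(z_*))$ and $T^2\gtrsim q^2\ge nH(z)p(z_*)$.

If $z>z_*$, then $G=0$ and $T\asymp1+Q(a)/a$. In this case $np(z)\le qe^{1-a}\lesssim T$ by (4), so the relative error stays away from zero. Finally, $H(z)$ is of the order of the displayed denominator, by Lemma 1(a). ∎

**2.** *Kernels with a bandwidth.* Let $k_n(t)$ be proportional to $K((1-t)/h_n^2)$, with $h_n\to0$, and put $M_n=k_n(1)$. We say that the estimator is *uniformly convergent* if it has the property in Theorem 2(b).

**Theorem 3.** (a) *Let $s$ be fixed, and let $K:[0,\infty)\to[0,\infty)$ be nonincreasing, with $0<\int_0^\infty K(u)u^{(s-3)/2}du<\infty$. The estimator is uniformly convergent if and only if $h_n^{1-s}=o(n/\log n)$.*

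(b) *Let $s_n\ge2$ be arbitrary, and let $K(u)=(1-2u)^\nu\mathbf 1_{[0,1/2]}(u)$ with $\nu\ge0$ fixed. The estimator is uniformly convergent if and only if $M_nL_n=o(n)$, where*
$$L_n=s_n^{1-\nu}\log(s_n/h_n)\quad\text{if }\nu\le1,\qquad L_n=\log(1/h_n)\quad\text{if }\nu>1.$$

(c) *Let $s_n\ge2$ be arbitrary, and let $K(u)=e^{-u}$. The estimator is uniformly convergent if and only if $s_nh_n^2\to0$ and $M_nL_n=o(n)$, where $L_n=\log(1/h_n)/\log s_n$.*

The following lemma reduces the proof to evaluating $T$ at one sample size.

**Lemma 6.** *Suppose that integers $m_n\ge2d_n$ satisfy $T(k_n,m_n)\asymp m_n$, with constants independent of $n$. Then the last two conditions of Theorem 2(b) hold if and only if $m_n=o(n)$.*

Proof. By (7), $R_n\ge\min(1,n/m_n)R_{m_n}\gtrsim\min(n,m_n)$. If $T(k_n,n)=o(n)$, then $R_n=o(n)$ by (7) and (14), and so $m_n=o(n)$.

For the converse, dyadic summation gives
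$$T\asymp\gamma(\infty)+\int_0^\infty\sup\{\gamma(z_*+a)/a:a\ge1,\ Q(a)\ge u\}\,du.$$
When the sample size increases from $m$ to $n$, the critical depth increases by some $b\in[0,\log(n/m)]$, by Lemma 1(a). The new function $\widetilde Q$ satisfies $\widetilde Q(a)\le2(1+b)Q(a+b)$. Also $1/a\le(1+b)/(a+b)$. Therefore
$$T(k,n)\lesssim(1+\log(n/m))^2\,T(k,m),$$
which is $o(n)$ if $m=m_n=o(n)$. ∎

Proof of Theorem 3. We drop the index $n$ and take $h$ small. In each case $z_*$, $q$ and $T$ refer to the auxiliary sample size $m$, and we check that $T\asymp m$.

(a) Here constants may depend on $s$ and $K$. We have $M\asymp h^{-d}$, $\rho\to0$ and $p(z)\asymp e^{-z}$. Take $m=\lceil h^{-d}\log(1/h)\rceil$. Then $q\asymp z_*\asymp\log(1/h)$ and $p(z_*)\asymp h^d$.

Clearly $T\lesssim qM\asymp m$. For a sufficiently large constant $a$ we have $\gamma(z_*+a)\gtrsim M$, so (6) gives $T\gtrsim m$. Finally, $m=o(n)$ is equivalent to $h^{-d}=o(n/\log n)$.

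(b) Here constants may depend on $\nu$. We have $\rho\le h^2/2$. Define $z^\circ$ by $t(z^\circ)=1-h^2/2$. Then $z^\circ\asymp d\log(1/h)$ and $H(z^\circ)\asymp d\log(s/h)$. For $v>0$,
$$\gamma(z^\circ+v)=M\Big(\frac{t(z^\circ+v)-t(z^\circ)}{1-t(z^\circ)}\Big)^\nu\asymp M\min(v/d,1)^\nu.$$
The normalization and Lemma 1(a) give $Md^{-\nu}p(z^\circ)\asymp1$.

Take $m=\lceil C_0ML\rceil$, with $C_0$ large enough to ensure $mp(z^\circ)\ge H(z^\circ)$. Then $b=z_*-z^\circ$ satisfies $0\le b\le\log(mp(z^\circ)/H(z^\circ))$.

If $\nu\le1$, then $b\lesssim1$. Hence $\gamma(z_*+a)/a\lesssim Md^{-\nu}$, and this order is attained at $a=1$. So $T\asymp M+qMd^{-\nu}\asymp m$.

If $\nu>1$, then $b\lesssim\log s$ and $z_*\asymp d\log(1/h)$. Taking $a=d$ in (6) gives $T\gtrsim m$. In the other direction,
$$\frac{\gamma(z_*+a)}a\lesssim Md^{-\nu}b^\nu+\frac Md\min(a/d,1)^{\nu-1}.$$
The first term contributes at most $CqMd^{-\nu}b^\nu\lesssim mb^\nu e^{-b}\lesssim m$ to $T$. For the second, use $Q(a)\le3z_*+d\log_+(d/a)$. The indices with $q_j\le6z_*$ contribute at most $CMz_*/d\lesssim m$. For the others, $a\in J_j$ implies $a/d\le\exp(-2^{j-1})$, so they contribute at most
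$$CM\sum_j2^j\exp(-(\nu-1)2^{j-1})\lesssim M.$$
Thus $T\asymp m$.

(c) With $t=\langle x,y\rangle$, integration by parts on the sphere gives
$$\int(1-t^2)k\,d\sigma=dh^2\int tk\,d\sigma.$$
Together with $k(-t)=e^{-2t/h^2}k(t)$, this yields
$$dh^2(1-\rho)\le2\rho,\qquad\rho\le2dh^2+2e^{-1/h^2}.$$
So $\rho\to0$ if and only if $sh^2\to0$, which we now assume. The computation in (a) covers bounded $d$, so we may suppose that $d$ exceeds a large constant.

Put $z^\circ=d\log(1/h)$. Then $H(z^\circ)\asymp z^\circ$, and
$$M\exp(-e^{2(z^\circ-z)/d})\le k(t(z))\le M\exp(-\tfrac12e^{2(z^\circ-z)/d}).\tag{16}$$
We estimate the normalization from below on the cap of depth $z^\circ-\frac d2\log d$, and from above by summing over unit intervals of depth. This gives
$$e^{(d/2)\log d-d}\le\frac1{Mp(z^\circ)}\lesssim\sum_{l\ge0}\exp(2l-\tfrac12e^{2l/d})\le e^{Cd\log d}.$$

Take $m=\lceil ML\rceil$. Here $L\ge1/2$, so $m\ge2d$ by (15). Since $H(z^\circ)/L\asymp d\log d$, we obtain
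$$\log\frac{H(z^\circ)}{mp(z^\circ)}\asymp d\log d.$$
In particular $b=z^\circ-z_*>0$. The left side equals $\log(H(z^\circ)/q)+\log(p(z_*)/p(z^\circ))$, which lies between $b$ and $4b+1$. Hence $b\asymp d\log d$.

Considering $a\le b/2$ and $a>b/2$ separately in (16), we find $\gamma(z_*+a)/a\lesssim M/b$ for all $a\ge1$. Thus $T\lesssim M+qM/b\lesssim m$. Conversely, $\gamma(z^\circ)\ge M/e-2\gtrsim M$. Using $T\ge\gamma(\infty)$ and (6) with $a=b$, we get
$$T\gtrsim M(1+z_*/b)=Mz^\circ/b\asymp m.$$
Lemma 6 and Theorem 2 conclude in all three cases. ∎

For the kernels in (b), $\log M\asymp s\log(1/h)$. When $s\to\infty$, the factor $L$ is therefore negligible compared with $\log M$ for every $\nu>0$. For the spherical cap, on the contrary, $L/\log M\to\infty$ if $\log(1/h)=o(\log s)$. The fixed-dimensional criterion $M=o(n/\log n)$ is thus neither necessary nor sufficient when the dimension grows.

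## References

[1] E. Bae and W. Polonik, *Kernel smoothing on manifolds*, arXiv:2601.16777.

[2] Z. D. Bai, C. R. Rao and L. C. Zhao, *Kernel estimators of density function of directional data*, J. Multivariate Anal. 27 (1988), 24–39.

[3] D. Bartl and S. Mendelson, *Empirical approximation of the gaussian distribution in* $\mathbb R^d$, arXiv:2309.02013.

[4] W. Bednorz and R. Martynek, *The suprema of infinitely divisible processes*, Ann. Probab. 50 (2022), 397–417.

[5] M. Bertrand-Retali and L. Ait-Hennani, *Uniform convergence of density estimators on spheres*, Appl. Math. (Warsaw) 22 (1995), 427–446.

[6] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[7] O. Catoni, *PAC-Bayesian Supervised Classification*, IMS Lecture Notes Monogr. Ser. 56, 2007.

[8] U. Einmahl and D. M. Mason, *Uniform in bandwidth consistency of kernel-type function estimators*, Ann. Statist. 33 (2005), 1380–1403.

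[9] A. M. Frieze, *On the independence number of random graphs*, Discrete Math. 81 (1990), 171–175.

[10] E. Giné and A. Guillou, *On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals*, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001), 503–522.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[12] M. Penrose, *Random Geometric Graphs*, Oxford Univ. Press, 2003.

[13] F. H. Ruymgaart, *Strong uniform convergence of density estimators on spheres*, J. Statist. Plann. Inference 23 (1989), 45–52.

[14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed., Springer, 2021.

[15] H.-T. Wu and N. Wu, *Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds*, arXiv:2007.06408.
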